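# Exponential Ergodicity of Federated Piecewise Deterministic Monte Carlo with Log-Concave Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the factors of a posterior distribution are held by different workers, Federated Piecewise Deterministic Monte Carlo samples from their product by letting the workers compete for the next event. This preserves the stationary distribution, but it changes the process. We ask whether exponential convergence survives if all that is known about the workers is that their factors are log-concave. The answer depends on the sampler. The Federated Bouncy Particle Sampler always converges exponentially in $L^2$. We bound its relaxation time in terms of the dimension, the Poincaré constant of the posterior and the disagreement between the workers at the mode. The bound involves no smoothness or growth constants, and is optimal up to a factor $\sqrt{\log M}$ for $M$ workers. For the Zig-Zag Sampler, two smooth log-concave workers with the same mode can destroy exponential convergence. For potentials growing between $|x|^p$ and $|x|^q$ in dimension at least two, this can happen if and only if $2/p>1+1/q$.

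## 1 Introduction

In federated Bayesian computation the potential $U=U_1+\dots+U_M$ of a posterior $\pi\propto e^{-U}$ is split among $M$ workers, each of whom knows only its own term. Bierkens and Duncan [BD22] observed that Piecewise Deterministic Monte Carlo (PDMC) suits this setting: each worker proposes an event, and the server carries out the earliest. They also state that the ergodicity properties of the single-machine sampler are inherited, on the grounds that federation only increases the event rate.

For rates of convergence this is not clear. The gradients of two workers may be large and nearly cancel, and the sampler then spends its events reversing direction. Since the server cannot inspect the local potentials, a useful guarantee should assume little about how they relate to one another.

Most convergence results for PDMC concern a single potential. Geometric ergodicity is established for the Bouncy Particle Sampler (BPS) in [DBD19, DGM20], and for the Zig-Zag Sampler with bounded excess switching rates in [BRZ19]. Explicit rates are obtained in $L^2$ in [LW22], and in entropy, for smooth strongly log-concave targets, in [LL26]. The effect of excess switching on asymptotic variances and scaling limits is studied in [BD17, AL21, ABR24].

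The closest work is [ADNR21], which allows a general decomposition $\nabla U=\sum_kG_k$. It requires polynomial growth and a domination condition $|G_k|\le a_k(1+|\nabla U|)$, and its bound deteriorates polynomially in $\sum_ka_k$. Domination limits exactly the cancellation described above, and convex workers need not satisfy it.

In this paper we assume that each $U_m$ is convex, as it is for generalized linear models with canonical link and log-concave prior. We show that:

(i) the Federated BPS is always exponentially ergodic, at an explicit rate which depends on the split only through $\log M$ and the local gradients at a single point;

(ii) this rate is optimal apart from the logarithm;

(iii) federation can destroy exponential ergodicity of the Zig-Zag Sampler, whatever the refreshment rate;

(iv) there is an exact condition on the growth exponents of $U$ which excludes (iii).

We describe the samplers in Section 2. The results for the BPS and the Zig-Zag Sampler are stated in Sections 3 and 4, and communication cost is considered in Section 5. All proofs are in the Appendix.

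## 2 Federated Piecewise Deterministic Monte Carlo

Let $U_1,\dots,U_M\in C^2(\mathbb R^d)$ and $U=\sum_mU_m$, and suppose that $\pi\propto e^{-U}$ is a probability distribution. We call $(U_m)$ a *split* of $U$, and a *convex split* if each $U_m$ is convex. The prior may be shared out or counted as a worker. The case $M=1$ is the single-machine sampler.

### 2.1 Dynamics

The state is $(x,v)\in\mathbb R^d\times\mathcal V$. We write $\nu$ for the velocity distribution, $\Pi f=\int f(\cdot,v)\,\nu(dv)$, and $(s)_\pm=\max(\pm s,0)$. Both samplers have a generator of the form
$$\mathcal Lf=v\cdot\nabla_xf+\sum_k(v\cdot G_k)_+\,(f\circ R_k-f)+\gamma\,\mathcal Rf. \tag{1}$$
Here the vector fields $G_k(x)$ sum to $\nabla U$, and $R_k(x,v)=(x,v-2(v\cdot n_k)n_k)$ with $n_k=G_k/|G_k|$. We set $n_k=e_1$ where $G_k=0$. The last term describes refreshment at a constant rate $\gamma>0$.

**Example 2.1 (Federated Bouncy Particle Sampler).** Take $\mathcal V=\mathbb R^d$, $\nu=\mathcal N(0,I_d)$, $G_m=\nabla U_m$ and $\mathcal R=\Pi-I$. As a process, this is the local BPS of [BVD18].

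**Example 2.2 (Federated Zig-Zag Sampler).** Take $\nu$ uniform on $\mathcal V=\{-1,1\}^d$, $G_{m,i}=(\partial_iU_m)e_i$ and $\mathcal Rf=\frac12\sum_i(f\circ F_i-f)$, where $F_i$ flips $v_i$. Thus $v_i$ flips at rate
$$\lambda_i(x,v)=\frac\gamma2+\sum_m(v_i\partial_iU_m(x))_+ .$$
With one observation per worker, this is also the process simulated by Zig-Zag with sub-sampling [BFR19].

### 2.2 Convergence to the stationary distribution

Both processes are non-explosive and have stationary distribution $\mu=\pi\otimes\nu$ [BVD18, BFR19, BD22]. Let $P_t$ be the transition semigroup, and $\|P_t\|_0$ its norm on the mean-zero functions in $L^2(\mu)$. The *relaxation time* is
$$t_{\rm rel}=\inf\{t:\|P_t\|_0\le1/2\}.$$
We call the process *exponentially ergodic* if $t_{\rm rel}<\infty$. This gives exponential convergence in total variation from every initial law with density in $L^2(\mu)$. We call it *geometrically ergodic* if, for some $c>0$ and all $z$, we have $\|P_t(z,\cdot)-\mu\|_{\rm TV}\le C(z)e^{-ct}$ with $C(z)<\infty$.

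Some assumption on the workers is necessary.

**Example 2.3.** Let $d=1$ and $U_{1,2}(x)=x^2/4\pm x^4$. The posterior is standard Gaussian, but $t_{\rm rel}=\infty$ for both federated samplers and every $\gamma$ (see Appendix A).

### 2.3 Convex splits

If $U$ is convex, it has a minimizer $x_*$, which we fix. Moreover there is a finite smallest constant $\sigma^2$ in the Poincaré inequality $\operatorname{Var}_\pi f\le\sigma^2\int|\nabla f|^2d\pi$ [Bob99]. We measure the disagreement between the workers by
$$H=\max_{|e|=1}\sum_m|e\cdot\xi_m|,\qquad \xi_m=\nabla U_m(x_*).$$
The *centred* potentials are
$$\bar U_m(x)=U_m(x)-U_m(x_*)-\xi_m\cdot(x-x_*).$$
For a convex split they are convex and non-negative. Since $\sum_m\xi_m=0$, they sum to $U-U(x_*)$. Running the sampler with $\bar U_m$ in place of $U_m$ amounts to using control variates at the mode, and gives $H=0$.

## 3 Ergodicity of the Federated Bouncy Particle Sampler

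**Theorem 3.1.** *There is a universal constant $C$ such that, for every convex split and every $\gamma>0$, the Federated BPS satisfies $\|P_t\|_0\le5e^{-t/T}$ for all $t\ge0$, where*
$$T=\frac C\gamma\Big(d\sqrt{\log(8M)}+\sigma H+\sigma\gamma\Big)^2 .$$
*In particular, for $\gamma=d\sqrt{\log(8M)}/\sigma+H$ and a universal $C'$,*
$$t_{\rm rel}\le C'\Big(\sigma d\sqrt{\log(8M)}+\sigma^2H\Big). \tag{2}$$

The proof, given in Appendix B, has two parts. In the tails we use that a reflection off a centred convex potential never increases $(x-x_*)\cdot v$, so that such workers all push inwards, however much their gradients differ. In the bulk we use a Bochner-type inequality (Lemma B.1), which controls all the local gradients simultaneously through the convexity of the split.

For one convex potential, under additional growth assumptions, [LW22] obtains $t_{\rm rel}=\mathcal O(\sigma\sqrt d)$. The larger power of $d$ in (2) is a real effect of federation.

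**Proposition 3.2.** *There are universal constants $c>0$ and $d_0$ with the following property. For all $d\ge d_0$ and $h\ge0$ there is a smooth convex split with $M=4$, $H=h$ and $c\le\sigma\le1/c$, for which the Federated BPS has $t_{\rm rel}\ge c(\sigma d+\sigma^2H)$ for every $\gamma>0$.*

**Example 3.3 (Exponential family).** In the one-dimensional setting of [BD22, Section 4.1], with parameter space $\mathbb R$ and $N$ observations, the split is convex. The computation there shows that $H$ has expectation $\mathcal O(\sqrt{MN})$ over the data. When $\sigma$ is of order $N^{-1/2}$, (2) gives a relaxation time of order at most $\sigma\sqrt M$. This bounds the diffusive slowing down which that paper leaves unquantified.

## 4 Ergodicity of the Federated Zig-Zag Sampler

Let $1\le p\le q\le\infty$ with $p<\infty$. We say that $U$ has *growth $(p,q)$* if $c|x|^p\le U(x)\le C|x|^q$ for large $|x|$ and some $c,C>0$. For $q=\infty$ no upper bound is imposed.

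**Theorem 4.1.** *Let $d\ge2$.*

*(a) If $2/p\le1+1/q$, the Federated Zig-Zag Sampler is exponentially ergodic for every convex split of every $U$ with growth $(p,q)$, and every $\gamma>0$.*

*(b) If $2/p>1+1/q$, there are smooth convex functions $U_1,U_2$ with the same unique minimizer, whose sum has growth $(p,q)$, such that the following holds for every $\gamma>0$. The single-machine Zig-Zag Sampler is exponentially ergodic, while the Federated Zig-Zag Sampler is neither exponentially nor geometrically ergodic.*

The proof is given in Appendix C. The potential in (b) has a valley along a diagonal, and the workers disagree about the slope *across* it. The Zig-Zag Sampler resolves this disagreement into coordinates, and the resulting flips also interrupt the motion *along* the valley. Since $H=0$, control variates at the mode do not help. By Theorem 3.1, the Federated BPS is exponentially ergodic for the same split.

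**Remark 4.2.** For $(p,q)=(5/4,2)$ the workers in (b) can be taken to have bounded Hessians, with $U$ satisfying the hypotheses of [BRZ19, Theorem 2]. The single-machine sampler is then also geometrically ergodic, so neither notion of convergence is inherited.

**Example 4.3.** A Gaussian prior together with log-concave likelihoods gives $p=2$, so (a) applies for every $q$. This covers the logistic regression and log-Gaussian Cox models of [BD22], although the potential of the latter grows exponentially.

## 5 Computational efficiency

Each event of Federated PDMC costs one round of communication. Convexity also bounds the event rate. Let $\sigma_{\min}^2$ be the smallest eigenvalue of the covariance matrix of $\pi$.

**Corollary 5.1.** *For any convex split, run the Federated BPS with the centred potentials and $\gamma=d\sqrt{\log(8M)}/\sigma$. In stationarity, the expected number of events in an interval of length $t_{\rm rel}$ is at most*
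$$C\,d^2\log(8M)\,\sigma/\sigma_{\min},$$
*where $C$ is universal.*

Thus, once the mode is known, the number of rounds per relaxation time is bounded in terms of the posterior alone, apart from a logarithm. The local cost of simulating event times is not included in this count.

## 6 Discussion

The two samplers are federated by the same construction, but only the BPS is robust to every convex split. The reason is that it changes the velocity only in the direction of the local gradient.

We do not know whether the factor $\sqrt{\log(8M)}$ in (2) is necessary. Theorem 4.1 is sharp for growth classes, but does not characterize the individual posteriors that are vulnerable. Our positive results are in $L^2(\mu)$. Bounds from a fixed starting point, and the Boomerang Sampler, are left for future work.

## Appendix A. Estimates common to both samplers

Unlabelled norms and inner products are those of complex $L^2(\mu)$, and matrices carry the Frobenius norm. Let $\mathcal C=C_c^\infty(\mathbb R^d\times\mathcal V)$. In Appendices A and B the constants $c,C$ are universal.

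The formal adjoint of (1) is
$$\mathcal L^*f=-v\cdot\nabla_xf+\sum_k(v\cdot G_k)_-(f\circ R_k-f)+\gamma\mathcal Rf.$$
For a vector field $\psi(x)$ this gives
$$\mathcal L^*(v\cdot\psi)=-v^\top(\nabla\psi)v+2\sum_k(v\cdot n_k)_-^2\;\psi\cdot G_k-\gamma\,v\cdot\psi. \tag{3}$$
The function $J(f)=\mathcal L|f|^2-2\operatorname{Re}(\bar f\mathcal Lf)$ is a sum of jump rates times mean squared increments, so it is non-negative. For $f\in\mathcal C$,
$$\mathcal E(f):=-\operatorname{Re}\langle\mathcal Lf,f\rangle=\frac12\int J(f)\,d\mu=\frac12\sum_k\int(v\cdot G_k)_+|f\circ R_k-f|^2d\mu+\gamma\langle-\mathcal Rf,f\rangle. \tag{4}$$

**Lemma A.1.** *The set $\mathcal C$ is a core for the generator in $L^2(\mu)$. If $\|f\|\le T\|(\mathcal L-i\omega)f\|$ for all mean-zero $f\in\mathcal C$ and all real $\omega\ne0$, then $\|P_t\|_0\le5e^{-t/T}$.*

*Proof.* By Dynkin's formula $\mathcal C$ lies in the domain, so it suffices to show that $(I-\mathcal L)\mathcal C$ is dense. Let $h$ be orthogonal to it. Then $\mathcal L^*h=h$ as distributions. The rates are locally bounded and reflections preserve $|v|$, so $v\cdot\nabla_xh\in L^2_{\rm loc}$.

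Let $\chi_n=\chi(|x|/n^2)\chi(|v|/n)$, where $\chi$ is a smooth cutoff equal to one near zero. Since $\mathcal R$ is bounded,
$$\mathcal L^*(\chi_nh)=\chi_nh-(v\cdot\nabla_x\chi_n)h+\gamma\big(\mathcal R(\chi_nh)-\chi_n\mathcal Rh\big)\to h\quad\text{in }L^2(\mu).$$
The integration by parts behind (4) is valid for the compactly supported function $\chi_nh$, by mollification in $x$. Hence $\operatorname{Re}\langle\mathcal L^*(\chi_nh),\chi_nh\rangle\le0$, and $h=0$.

Subtracting multiples of one fixed element of $\mathcal C$ shows that its mean-zero elements form a core on the mean-zero subspace. The hypothesis therefore extends to the whole domain there, and to $\omega=0$ by continuity. We conclude by [Wei21, Theorem 1.3]: a contraction semigroup on a Hilbert space whose generator satisfies this bound for all real $\omega$ has norm at most $5e^{-t/T}$. ∎

From now on, given $f\in\mathcal C$ and $\omega\ne0$, we write
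$$g=(\mathcal L-i\omega)f,\qquad\rho=\Pi f,\qquad f^\perp=f-\rho,\qquad D=\|f\|\,\|g\|.$$
In both examples $-\mathcal R$ has spectral gap one in $L^2(\nu)$, so
$$\gamma\|f^\perp\|^2\le\mathcal E(f)\le D. \tag{5}$$
By Lemma A.1, our aim is to show $\|f\|^2\le TD$ when $f$ has mean zero.

Let $L=\Delta-\nabla U\cdot\nabla$. Part (a) of the next lemma is a positive commutator (virial) estimate. Part (b) is a Fourier version of the space-time test functions of [LW22].

**Lemma A.2.** *(a) If $\Phi(x,v)$ is real, bounded and $C^1$ in $x$, with locally bounded derivative, then*
$$\int|f|^2\,\mathcal L^*\Phi\,d\mu\le4\|\Phi\|_\infty D.$$

*(b) Let $u\in C_c^\infty(\mathbb R^d)$ and $B_u=\sum_k|G_k\cdot\nabla u|$. If $f$ is supported in $K\times\mathcal V$, then*
$$|\langle\rho,(\omega^2-L)u\rangle|\le\|g\|\big(\|\nabla u\|+|\omega|\|u\|\big)+C\|f^\perp\|\big(\|\nabla^2u\|+(\gamma+|\omega|)\|\nabla u\|+\|1_KB_u\|\big).$$

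*Proof.* (a) The integral equals $\int\Phi\,(2\operatorname{Re}(\bar fg)+J(f))\,d\mu$. Now use (4) and (5).

(b) Put $\Phi=v\cdot\nabla u-i\omega u$. By (3),
$$Z:=(\mathcal L^*+i\omega)\Phi=\omega^2u-v^\top(\nabla^2u)v+2\sum_k(v\cdot n_k)_-^2\,G_k\cdot\nabla u+(2i\omega-\gamma)\,v\cdot\nabla u.$$
Under $\nu$, the variable $2(v\cdot n_k)_-^2$ has mean one and second moment at most six, and $v^\top(\nabla^2u)v$ has mean $\Delta u$ and variance at most $2|\nabla^2u|^2$. In particular $\Pi Z=(\omega^2-L)u$. The claim follows from
$$\langle\rho,\Pi Z\rangle=\langle g,\Phi\rangle-\langle f^\perp,1_K(Z-\Pi Z)\rangle. \qquad ∎$$

When $U$ is convex we may assume
$$x_*=0,\qquad U(0)=0,\qquad\sigma=1. \tag{N}$$
Indeed, the change of variables $(x,t)\mapsto((x-x_*)/\sigma,t/\sigma)$ gives a process of the same form, with $\gamma$ and $H$ multiplied by $\sigma$.

Write $\nabla^2U[w]=\bar w^\top(\nabla^2U)w$ and $\Gamma_2(u)=|\nabla^2u|^2+\nabla^2U[\nabla u]$. For real $u$, Bochner's formula reads $\frac12L|\nabla u|^2=\Gamma_2(u)+\nabla u\cdot\nabla Lu$.

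**Lemma A.3.** *Let $U$ be convex and satisfy (N). Let $0\le\epsilon\le1/(2d)$ and $\omega\ne0$, and let $\rho\in L^2(\pi)$ have mean zero. There are $u_n\in C_c^\infty(\mathbb R^d)$ such that*
$$\limsup_n\Big[(1+\omega^2)\|\nabla u_n\|^2+\omega^2\|u_n\|^2+\int\big(\Gamma_2(u_n)+|Lu_n|^2\big)e^{\epsilon U}d\pi\Big]\le C\|\rho\|^2, \tag{6}$$
$$\liminf_n|\langle\rho,(\omega^2-L)u_n\rangle|\ge\frac12\int|\rho|^2e^{-\epsilon U}d\pi. \tag{7}$$
*If $\epsilon=0$, then also $(\omega^2-L)u_n\to\rho$ in $L^2(\pi)$.*

*Proof.* Put
$$\hat\pi=e^{\epsilon U}\pi\ge\pi,\qquad\hat L=\Delta-(1-\epsilon)\nabla U\cdot\nabla,\qquad\kappa=(1-\epsilon)\omega^2,\qquad h=e^{-\epsilon U}\rho.$$
Then $\|h\|_{\hat\pi}^2=\int|\rho|^2e^{-\epsilon U}d\pi\le\|\rho\|^2$. The non-positive operator $\hat L$ on $C_c^\infty$ is essentially self-adjoint in $L^2(\hat\pi)$, because $\hat\pi$ has a positive, locally Lipschitz density [Wie85]. So there are $u_n\in C_c^\infty$ with $h_n:=(\kappa-\hat L)u_n\to h$ in $L^2(\hat\pi)$. Expanding the square and integrating Bochner's formula,
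$$\|h_n\|_{\hat\pi}^2=\kappa^2\|u_n\|_{\hat\pi}^2+2\kappa\|\nabla u_n\|_{\hat\pi}^2+\|\hat Lu_n\|_{\hat\pi}^2,$$
$$\|\hat Lu_n\|_{\hat\pi}^2=\int\big(|\nabla^2u_n|^2+(1-\epsilon)\nabla^2U[\nabla u_n]\big)\,d\hat\pi.$$
We have $(1-\epsilon)L=\hat L-\epsilon\Delta$ and $\epsilon|\Delta u_n|\le\frac12|\nabla^2u_n|$. These relations bound $\omega^2\|\nabla u_n\|^2$ and the integral in (6).

The sequence $u_n$ is bounded in $L^2(\hat\pi)$ and $\rho$ has mean zero. The Poincaré inequality therefore gives
$$\kappa\|u_n\|_{\hat\pi}^2+\|\nabla u_n\|_{\hat\pi}^2=\langle h_n,u_n\rangle_{\hat\pi}\le|\langle\rho,u_n\rangle|+o(1)\le\|\rho\|\|\nabla u_n\|+o(1),$$
which bounds the remaining terms in (6).

Finally, $(1-\epsilon)(\omega^2-L)u_n=h_n+\epsilon\Delta u_n$. Here $\langle\rho,h_n\rangle=\langle h,h_n\rangle_{\hat\pi}\to\|h\|_{\hat\pi}^2$, while
$$|\langle\rho,\epsilon\Delta u_n\rangle|=|\langle h,\epsilon\Delta u_n\rangle_{\hat\pi}|\le\tfrac12\|h\|_{\hat\pi}\|h_n\|_{\hat\pi}.$$
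This proves (7) and the last assertion. ∎

For lower bounds we use a standard $H^{-1}$ estimate.

**Lemma A.4.** *For any split, let $W\in C^1\cap L^2(\pi)$ be real, with $\nabla W=\sum_kc_k(x)G_k$. Then*
$$t_{\rm rel}\ge\frac{\operatorname{Var}_\pi W}{2Q},\qquad Q=\sum_k\int c_k^2\,|G_k|\,d\pi.$$

*Proof.* Assume that $W$ has mean zero. For $f\in\mathcal C$,
$$\langle\mathcal Lf,W\rangle=-\langle f,v\cdot\nabla W\rangle=\sum_k\int c_k(v\cdot G_k)_+(f\circ R_k-f)\,d\mu.$$
Since $\int(v\cdot n_k)_+d\nu\le\frac12$, the modulus is at most $\sqrt{Q\,\mathcal E(f)}$. This bound extends to the domain of the generator. As $\int_0^t\mathcal E(P_sf)\,ds\le\frac12\|f\|^2$, we obtain $|\langle f-P_tf,W\rangle|\le\sqrt{Qt/2}\,\|f\|$, which holds on all of $L^2(\mu)$ by density. Take $f=W$ and any $t$ with $\|P_t\|_0\le\frac12$. ∎

For Example 2.3, take $W(x)=\zeta(n(x-n))$ with a fixed bump function $\zeta$, and $c_1=W'/U_1'$, $c_2=0$. On the support of $W$ the Gaussian density varies by a bounded factor, and $|W'|^2/|U_1'|\le C/n$. Hence $t_{\rm rel}\ge cn$ for all large $n$.

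## Appendix B. The Bouncy Particle Sampler

In the next three lemmas the split is convex and (N) holds. Thus $\sum_m\bar U_m=U$ and
$$(y-x)\cdot\nabla\bar U_m(x)\le\bar U_m(y)-\bar U_m(x)\le\bar U_m(y). \tag{8}$$
We write $A=d\sqrt{\log(8M)}+H+\gamma$.

The first lemma combines Bochner's formula with the uniform convexity of $\ell_r$ [BCL94]. Taking $r-1$ of order $1/\log M$ is a device familiar from mirror descent.

**Lemma B.1.** *For real $u\in C_c^\infty(\mathbb R^d)$,*
$$\int\Big(\sum_m|\nabla\bar U_m\cdot\nabla u|\Big)^2d\pi\le12\log(8M)\int U^2\big(\Gamma_2(u)+(Lu)^2\big)\,d\pi.$$

*Proof.* For $\Psi\in C^2$ we have
$$\nabla^2\Psi[\nabla u]=\nabla u\cdot\nabla(\nabla\Psi\cdot\nabla u)-\tfrac12\nabla\Psi\cdot\nabla|\nabla u|^2.$$
Integrate both terms by parts, apply Bochner's formula, and integrate $\Psi\,\nabla u\cdot\nabla Lu$ by parts. This gives
$$\int\nabla^2\Psi[\nabla u]\,d\pi=\int\Big(\Psi\,\Gamma_2(u)-\Psi\,(Lu)^2-2(\nabla\Psi\cdot\nabla u)\,Lu\Big)d\pi. \tag{9}$$

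Let $r=1+1/\log(8M)\le3/2$ and $\delta>0$. Put $w_m=\bar U_m+\delta$, $S=(\sum_mw_m^r)^{1/r}$ and $\Psi=S^2$. At a point $x$, let primes denote derivatives in the fixed direction $\nabla u(x)$. Differentiating $S^r$ twice and using $w_m''\ge0$,
$$SS''\ge(r-1)\Big(S^{2-r}\sum_mw_m^{r-2}(w_m')^2-(S')^2\Big)\ge(r-1)\big(\|w'\|_r^2-(S')^2\big).$$
The second step is Hölder's inequality applied to $|w_m'|^r=\big(w_m^{r-2}(w_m')^2\big)^{r/2}(w_m^r)^{1-r/2}$. Therefore
$$\nabla^2\Psi[\nabla u]=2(S')^2+2SS''\ge(S')^2+2(r-1)\|w'\|_r^2.$$
The last term in (9) is $-4SS'Lu\le(S')^2+4S^2(Lu)^2$. Cancelling $\int(S')^2d\pi$, we find
$$2(r-1)\int\|w'\|_r^2\,d\pi\le\int S^2\big(\Gamma_2(u)+3(Lu)^2\big)\,d\pi.$$
Now use $\|w'\|_1\le M^{1-1/r}\|w'\|_r\le e\|w'\|_r$ and $S\le U+M\delta$, and let $\delta\to0$. ∎

**Lemma B.2.** *For all $x$ we have $|x|\le6(d+U(x))$.*

*Proof.* Let $Y\sim\pi$ and $s=1/(2d+2U(x))$. Let $h$ be the density of $(1-s)Y+sx$ with respect to $\pi$. By convexity and $U\ge0$, we have $h\le(1-s)^{-d}e^{sU(x)}\le e$. Since $\sigma=1$, the covariance matrix of $Y$ is at most the identity. Thus
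$$s\,|x-\mathbb EY|=|\operatorname{Cov}(Y,h(Y))|\le\sqrt{e-1},$$
so $|x-\mathbb EY|\le3(d+U(x))$. Apply this at $x$ and at $0$. ∎

**Lemma B.3.** *For the Federated BPS,*
$$\|\rho\|^2\le C\Big(\int_{\{U<2d\}}|\rho|^2d\pi+A^2\|f^\perp\|^2+AD\Big).$$

*Proof.* Let $\ell(x)=\sqrt{d^2+|x|^2}$, $\psi=x/\ell$, $\eta=1_{\{|v|^2\le6d\}}$ and $\Phi=\eta\,v\cdot\psi$. Reflections preserve $\eta$, and $\Pi\Phi=0$, so $\mathcal L^*\Phi$ is $\eta$ times the right side of (3).

We have $\nabla\psi\preceq I/\ell$. By (8) with $y=0$, we also have $\psi\cdot\nabla U_m\ge\bar U_m/\ell+\psi\cdot\xi_m$. With $\theta=\min(1,2\ell/U)$ it follows that
$$\mathcal L^*\Phi\ge\Xi:=\eta\Big[-\frac{|v|^2}\ell+2\sum_m(v\cdot n_m)_-^2\Big(\frac{\theta\bar U_m}\ell+\psi\cdot\xi_m\Big)-\gamma\,v\cdot\psi\Big].$$
Since $\sum_m\theta\bar U_m/\ell\le2$ and $\sum_m|\psi\cdot\xi_m|\le H$,
$$\sup_x\|\Xi(x,\cdot)\|_{L^2(\nu)}\le CA,\qquad\Xi\ge-C(1+dH+\sqrt d\,\gamma)\ge-CA^2.$$

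Put $k=\int\eta\,v_1^2\,d\nu$. Then $\frac12\le k\le1$, because $\int|v|^4d\nu\le3d^2$. By rotation invariance and $\sum_m\xi_m=0$,
$$\Pi\Xi=k\big(\min(U/\ell,2)-d/\ell\big).$$
This is at least $-1$ everywhere. Lemma B.2 gives $\ell\le7(d+U)$, so on $\{U\ge2d\}$ it is at least $\frac12\min((U-d)/\ell,1)\ge1/42$.

Expand $|f|^2=|\rho+f^\perp|^2$ and apply Lemma A.2(a):
$$4\sqrt{6d}\,D\ge\int|f|^2\,\Xi\,d\mu\ge\frac{\|\rho\|^2}{42}-2\int_{\{U<2d\}}|\rho|^2d\pi-CA\|\rho\|\|f^\perp\|-CA^2\|f^\perp\|^2.$$
Young's inequality completes the proof. ∎

*Proof of Theorem 3.1.* Assume (N), and let $f\in\mathcal C$ have mean zero. Take $u_n$ from Lemma A.3 with $\epsilon=1/(2d)$. We have
$$B_{u_n}\le\sum_m|\nabla\bar U_m\cdot\nabla u_n|+2H|\nabla u_n|,\qquad U^2\le4d^2e^{\epsilon U}.$$
Lemma B.1, applied to the real and imaginary parts of $u_n$, and (6) give $\limsup_n\|B_{u_n}\|\le CA\|\rho\|$. By Lemma A.2(b), (6) and (7),
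$$\int_{\{U<2d\}}|\rho|^2d\pi\le e\int|\rho|^2e^{-\epsilon U}d\pi\le C\big(D+A\|\rho\|\|f^\perp\|\big).$$
Insert this in Lemma B.3. Young's inequality, (5) and $A\ge\max(1,\gamma)$ yield
$$\|f\|^2=\|\rho\|^2+\|f^\perp\|^2\le C\big(A^2\|f^\perp\|^2+AD\big)\le\frac{CA^2}\gamma D.$$
Apply Lemma A.1 and undo the scaling. ∎

For the constructions below, fix a smooth convex non-decreasing function $\varphi$ with $\varphi=0$ on $(-\infty,1]$ and $\varphi(s)=s-2$ for $s\ge3$.

*Proof of Proposition 3.2.* Let $\Theta$ be the convolution of $d\|x\|_\infty$ with a smooth even probability density supported in $[-1/d,1/d]^d$. Then $\Theta$ is convex, $|\nabla\Theta|\le d$, and $0\le\Theta-d\|x\|_\infty\le1$. Set
$$U_{1,2}=\varphi\big(\Theta/2\pm dx_1/4\big),\qquad U_{3,4}=\pm hx_1/2.$$
The functions $U_{1,2}$ vanish near the origin, so with $x_*=0$ we have $H=h$. Also $|U-d\|x\|_\infty|\le C$.

The law proportional to $e^{-d\|x\|_\infty}$ is that of $RY$, where $Y$ is uniform on $[-1,1]^d$ and $dR$ is an independent Gamma$(d+1,1)$ variable. Its first coordinate has variance at least $1/3$. By conditioning on $R$ and using the Poincaré inequality on the cube, every 1-Lipschitz function has variance at most $C\,\mathbb ER^2+d\operatorname{Var}R\le C$. Both statements pass to $\pi$ with other constants, since the densities are comparable. For a log-concave law, $\sigma^2$ is at most a universal multiple of the largest variance of a 1-Lipschitz function [Mil09]. Hence $c\le\sigma\le C$.

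Now $W=U_1-U_2+U_3-U_4$ differs from $(d/2+h)x_1$ by at most $C$. So $\operatorname{Var}_\pi W\ge c(d+h)^2$ for $d\ge d_0$. Lemma A.4 applies with $c_m=\pm1$ and $Q\le3d/2+h$. ∎

*Proof of Corollary 5.1.* Assume (N). Integration by parts along rays from $y$ gives $\int(x-y)\cdot\nabla U(x)\,\pi(dx)=d$. With $y=0$ and (8), this shows $\int U\,d\pi\le d$. Again by (8),
$$|(y-x)\cdot\nabla\bar U_m(x)|\le2\bar U_m(y)+(x-y)\cdot\nabla\bar U_m(x).$$
Summed over $m$ and integrated against $\pi(dx)\pi(dy)$, the right side is at most $3d$.

A log-concave real random variable with standard deviation $s$ has density at most $1/s$ [LV07, Lemma 5.5], so its mean distance from any point is at least $s/4$. Apply this to $y\cdot\nabla\bar U_m(x)$ for fixed $x$. We obtain
$$\sum_m\int|\nabla\bar U_m|\,d\pi\le12d/\sigma_{\min}.$$
The stationary event rate is therefore at most $\gamma+6d/\sigma_{\min}$. Multiply by (2) with $H=0$, and use $\sigma_{\min}\le\sigma$. ∎

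## Appendix C. The Zig-Zag Sampler

Here constants may depend on $d$, $\gamma$ and the split, but not on $f$ or $\omega$. Let $\Lambda=\gamma+\sum_m|\nabla U_m|$. We first give one sufficient and one necessary condition for convergence.

**Lemma C.1.** *Let $U$ be convex. Suppose there is a bounded $C^1$ vector field $\psi$, with $\nabla\psi\to0$ at infinity, such that*
$$\psi\cdot\nabla U\ge c\,(1+\Lambda|\psi|^2)$$
*outside a ball, for some $c>0$. Then the Federated Zig-Zag Sampler is exponentially ergodic.*

*Proof.* Assume (N), and let $f\in\mathcal C$ have mean zero. Put $\Lambda_i=\gamma+\sum_m|\partial_iU_m|\le\Lambda$. Formulas (3) and (4) become
$$\mathcal L^*(v\cdot\psi)=\psi\cdot\nabla U-v^\top(\nabla\psi)v-\sum_i\Lambda_iv_i\psi_i,\qquad\mathcal E(f)=\frac14\sum_i\int\Lambda_i|f\circ F_i-f|^2d\mu.$$
Since $\Lambda_iv_i\psi_i$ is odd under $F_i$,
$$\sum_i\Big|\int|f|^2\Lambda_iv_i\psi_i\,d\mu\Big|\le\sum_i\int\Lambda_i|\psi_i|\,|f|\,|f\circ F_i-f|\,d\mu\le c\int\Lambda|\psi|^2|f|^2d\mu+\frac Dc.$$
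Lemma A.2(a) now gives
$$\int|f|^2\big(\psi\cdot\nabla U-c\Lambda|\psi|^2-d|\nabla\psi|\big)\,d\mu\le CD.$$
The bracket is continuous, and at least $c/2$ outside some ball $K_0$. Together with (5), this yields
$$\|f\|^2\le C\Big(\int_{K_0}|\rho|^2d\pi+D\Big). \tag{10}$$

Given $\delta>0$, choose $\chi\in C_c^\infty(\mathbb R^d;[0,1])$ with $\chi=1$ on $K_0$ and $|v\cdot\nabla\chi|\le\delta$. Then $(\mathcal L-i\omega)(\chi f)=\chi g+(v\cdot\nabla\chi)f$. Apply Lemma A.2(b) to $\chi f$, with the functions $u_n$ of Lemma A.3 for $\rho$ and $\epsilon=0$. Since $B_u\le\Lambda|\nabla u|$ and $\Lambda$ is bounded on the support of $\chi$,
$$\int\chi|\rho|^2d\pi\le C\big(\|g\|+\delta\|f\|\big)\|f\|+C_\delta\|f^\perp\|\|f\|,$$
where $C$ does not depend on $\delta$. For small $\delta$, combining this with (10) and (5) gives $\|f\|^2\le CD$. Lemma A.1 applies. ∎

The next lemma adapts the variational argument of [DV75]. Let $K$ be the open unit ball and $\underline\lambda_i(x)=\min_v\lambda_i(x,v)$.

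**Lemma C.2.** *If the Federated Zig-Zag Sampler is exponentially or geometrically ergodic, there is $\theta>0$ such that*
$$I(\zeta):=\frac12\sum_i\int\frac{(\partial_i\zeta)^2}{\underline\lambda_i}\,d\pi\ge\theta$$
*for all real $\zeta\in C_c^\infty(\mathbb R^d)$ which vanish on $K$ and satisfy $\int\zeta^2d\pi=1$.*

*Proof.* Let $\tau=\inf\{t:X_t\in K\}$. In either case there is $\theta>0$ with $\mathbb E_ze^{\theta\tau}<\infty$ for $\mu$-almost all $z$. Under geometric ergodicity this is standard for the unit-time skeleton [MT09, Chapter 15]. If instead $\|P_t\|_0\le\frac12$, then $\|P_th\|^2\le(1-\frac34\pi(K))\|h\|^2$ for all $h$ vanishing on $K\times\mathcal V$, so that $\mathbb P_\mu(\tau>nt)$ decays geometrically in $n$.

For $n\ge1$ let $h_t(z)=\mathbb E_z\exp(-n\int_0^t1_K(X_s)\,ds)$, so $e^{-nt}\le h_t\le1$. By the Feynman–Kac formula, $h_t$ lies in the domain of the generator and $\partial_th_t=\mathcal Lh_t-n1_Kh_t$. By Lemma A.1, $v\cdot\nabla_xh_t\in L^2_{\rm loc}$ and (1) holds for $h_t$ almost everywhere. Put $w=\log h_t$ and $\delta_i=w\circ F_i-w$. The chain rule gives
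$$\frac d{dt}\int\zeta^2w\,d\mu=\int\zeta^2\Big(\mathcal Lw+\sum_i\lambda_i(e^{\delta_i}-1-\delta_i)\Big)d\mu.$$
The first term equals
$$-\int w\,v\cdot\nabla(\zeta^2)\,d\mu=\sum_i\int\delta_iv_i\,\zeta\,\partial_i\zeta\,d\mu.$$
Since $\delta_i$ is odd under $F_i$, the second is at least
$$\sum_i\int\zeta^2\underline\lambda_i(\cosh\delta_i-1)\,d\mu\ge\frac12\sum_i\int\zeta^2\underline\lambda_i\delta_i^2\,d\mu.$$
Completing the square shows that the derivative is at least $-I(\zeta)$. Integrate in $t$ and let $n\to\infty$. By monotone convergence,
$$-\frac1t\int\zeta^2\log\mathbb P_z(\tau\ge t)\,\mu(dz)\le I(\zeta).$$
As $t\to\infty$, Markov's inequality and Fatou's lemma give $\theta\le I(\zeta)$. ∎

*Proof of Theorem 4.1(a).* Assume (N), and let $|x|$ be large. Then $x\cdot\nabla U(x)\ge U(x)\ge c|x|^p$. Apply (8) with $y=\pm re_i$, where $r=|x|^{p/q}$ (so $r=1$ if $q=\infty$), and sum over $m$:
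$$r\sum_m|\partial_i\bar U_m(x)|\le U(re_i)+U(-re_i)+x\cdot\nabla U(x)\le C\,x\cdot\nabla U(x).$$
Hence $\Lambda\le C(1+|x|^{-p/q}\,x\cdot\nabla U)$.

The field $\psi=x(1+|x|^2)^{-p/2}$ is bounded, $\nabla\psi\to0$, and $\psi\cdot\nabla U\ge c$ for large $|x|$. Moreover
$$\Lambda|\psi|^2\le C\big(1+|x|^{2-p-p/q}\;\psi\cdot\nabla U\big).$$
The exponent is non-positive by assumption, so Lemma C.1 applies. ∎

*Proof of Theorem 4.1(b).* We first take $d=2$.

*Step 1: the exponents.* Choose $b\in(1/q,\,2/p-1)$, so that $0<b<1$. If $a$ is slightly larger than $(1+b)/2$, then $b<a<1/p\le1$ and
$$1+b<2a<1+2b,\qquad 2(z-b)(a-z)<z(1-z)\quad\text{for }z\in[b,a]. \tag{11}$$
The last inequality follows by continuity from the case $a=(1+b)/2$, in which $2(a-z)\le1-z$ and $z-b<z$.

*Step 2: a convex valley.* Use the coordinates $s=(x_1+x_2)/\sqrt2$ and $y=(x_1-x_2)/\sqrt2$. Define $\Theta(0)=0$, and elsewhere define $\Theta>0$ by
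$$s^2\,\Theta^{-2a}+y^2\,\Theta^{-2b}=1. \tag{12}$$
This function is continuous, smooth away from the origin, and homogeneous in the sense that $\Theta(t^as,t^by)=t\,\Theta(s,y)$ for $t>0$.

We claim that its Hessian is positive definite on the unit circle $\{\Theta=1\}$. At a point of this circle put $\xi=(as,by)$ and $z=as^2+by^2\in[b,a]$, so that $|\xi|^2=z^2+(z-b)(a-z)$. Let $j$ be the derivative of $\Theta$ in a direction $w\ne0$. Differentiating (12) once and twice gives
$$zj=w\cdot(s,y),\qquad z\,\nabla^2\Theta[w]=|w-2j\xi|^2+j^2\big(z-2|\xi|^2\big).$$
This is positive if $j=0$. Otherwise, the component of $w-2j\xi$ along $(s,y)$ is $-zj$, so by (11)
$$z\,\nabla^2\Theta[w]\ge j^2\big(z(1-z)-2(z-b)(a-z)\big)>0.$$

*Step 3: the split.* The function $W=y\,\Theta^{1-b}$ has the same homogeneity, and $|W|\le\Theta$. For small $\delta\in(0,\frac14]$, the functions $\Theta/2\pm\delta W$ have positive definite Hessians on the unit circle, and hence everywhere off the origin. Being continuous, they are convex. Set
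$$U_{1,2}=\varphi\big(\Theta/2\pm\delta W\big)+\sqrt{1+|x|^2}.$$
These are smooth and convex, with a unique non-degenerate minimum at the origin. Outside a compact set, $U=\Theta-4+2\sqrt{1+|x|^2}$. Since $\Theta$ is comparable to $|s|^{1/a}+|y|^{1/b}$, the potential $U$ has growth $(p,q)$.

By homogeneity, $\partial_s^j\partial_y^k\Theta$ and $\partial_s^j\partial_y^kW$ are $\mathcal O(\Theta^{1-ja-kb})$, and $as\,\partial_s\Theta+by\,\partial_y\Theta=\Theta$. So for large $|x|$,
$$|\nabla U|\ge c\,\Theta^{1-a},\qquad|\nabla^2U_{1,2}|\le C(1+\Theta^{1-2b}). \tag{13}$$

*Step 4: the single machine.* By (11) and (13), $|\nabla U|\to\infty$ and $|\nabla^2U|/|\nabla U|^2\to0$. For $M=1$ we have $\Lambda=\gamma+|\nabla U|$, so Lemma C.1 applies with $\psi=\nabla U/(1+|\nabla U|^2)$.

*Step 5: the two workers.* For large $t$, consider the disc with centre $(s,y)=(t^a,0)$ and radius $r=t^{a-1}$. Uniformly on this disc, $\Theta=(1+o(1))t$ and
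$$\partial_s\Theta,\ \partial_sW=\mathcal O(t^{1-a}),\qquad\partial_yW=(1+o(1))\,t^{1-b}.$$
Since $\partial_y\Theta(s,0)=0$, we also have $\partial_y\Theta=\mathcal O(rt^{1-2b})=\mathcal O(t^{1-a})$, by (11).

It follows that $|\nabla U|\le C/r$, so the density of $\pi$ varies by a bounded factor on the disc. It also follows, since $b<a$, that for each $i\in\{1,2\}$ the derivatives $\partial_{x_i}U_1$ and $\partial_{x_i}U_2$ have opposite signs and modulus at least $ct^{1-b}$. Thus $\underline\lambda_i\ge ct^{1-b}$ there. A bump function $\zeta$, rescaled to the disc and normalized, therefore satisfies
$$I(\zeta)\le Cr^{-2}t^{b-1}=Ct^{1+b-2a}\to0.$$
By Lemma C.2, the federated process is neither exponentially nor geometrically ergodic.

*Step 6: higher dimensions.* For $d>2$, add $\sum_{j\ge3}(1+x_j^2)^{1/(2a)}$ to each worker. The growth condition and both limits in Step 4 remain valid. The first two coordinates of the federated process evolve as the process of Step 5, which would inherit either form of ergodicity from the full process. ∎

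*Proof of Remark 4.2.* The exponents $a=4/5$ and $b=1/2$ satisfy (11) and give growth $(5/4,2)$. By (13) the Hessians are bounded and $|\nabla U|\to\infty$, while $|\nabla U|=\mathcal O(U^{1/2})$. So $U$ is smooth, has a non-degenerate minimum, and satisfies
$$\frac{\max(1,|\nabla^2U|)}{|\nabla U|}\to0,\qquad\frac{|\nabla U|}U\to0.$$
Under these conditions, [BRZ19, Theorem 2] gives geometric ergodicity of the Zig-Zag Sampler with bounded excess switching rates. ∎
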